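# Sparse PCA with Many Disjoint Components: A Threshold at 1 − 1/e and a Nearly Optimal Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse PCA with $m$ components on disjoint supports. The known exact algorithms and approximation schemes take time exponential in $m$, even when the $d\times d$ covariance has constant rank $r$. We determine what is possible when $m$ is part of the input. A deflation method that puts prices on used variables (Algorithm 1) attains every ratio below $1-1/e$ in time $2^{O(r)}\mathrm{poly}(d)$. Every constant ratio between $1-1/e$ and $1$ is attainable in time $2^{2^{O(r)}}\mathrm{poly}(d)$, and the second exponential is necessary under the Exponential Time Hypothesis (ETH). For fixed rank, we give a $(1-\varepsilon)$-approximation (Algorithm 2) in time $\exp(\widetilde O(\varepsilon^{-(r+2)/3}))\,\mathrm{poly}(d)$. Under ETH, the exponent $(r+2)/3$ cannot be lowered below $(r-3)/3$.

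## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ be the covariance of $d$ variables. Sparse principal components are easiest to read when no variable appears in two of them, because each component then summarizes its own small group of variables. Asteris et al. [5] gave the first guarantees for optimizing such components jointly.

**Definition 1.1 (Disjoint sparse components).** A matrix $W\in\mathbb R^{d\times m}$ is *$s$-disjoint* if its columns are unit vectors with pairwise disjoint supports of size at most $s$.

The goal is an $s$-disjoint $W$ of maximum explained variance. Current methods leave three gaps. (1) Extracting components one by one and deleting their variables can lose a factor $\min\{m,s\}$. (2) The approximation scheme of [5] and the exact algorithm of Del Pia [13] are polynomial only when both the rank and $m$ are fixed. (3) Hardness results for a single component do not show whether this dependence on $m$ is needed, since a single component is easy at fixed rank or fixed sparsity.

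This paper gives algorithms that are polynomial in $m$, together with lower bounds that nearly match them.

**Contributions.**

1. We obtain the ratio $1-1/e$ for constant sparsity, and $1-1/e-\varepsilon$ for logarithmic rank, in polynomial time (Theorem 5.1). Any better constant is NP-hard to attain even when both restrictions hold (Theorem 5.3).
2. For fixed rank, we give an approximation scheme that is polynomial in $m$ (Theorem 5.2). To our knowledge it is the first. Its dependence $\exp(\varepsilon^{-r/3\pm O(1)})$ on the accuracy is optimal under ETH (Theorem 5.4).
3. For arbitrary covariances, we turn any $\alpha$-approximation for one component into a $0.3\alpha$-approximation for any number of disjoint components (Theorem 5.1).

**Notations.** We write $[d]=\{1,\dots,d\}$, $t_+=\max\{t,0\}$ and $p(S)=\sum_{i\in S}p_i$. The largest eigenvalue of the principal submatrix $A_{SS}$ is $\lambda(S)$, with $\lambda(\emptyset)=0$. For unit vectors $x,u$, let
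$$\delta(x,u)=\sqrt{1-\langle x,u\rangle^2}=\|xx^\top-uu^\top\|_F/\sqrt2 .$$
This is a metric on lines through the origin. The notation $\widetilde O$ hides powers of $\log(1/\varepsilon)$. ETH asserts that 3SAT on $n$ variables needs time $2^{\Omega(n)}$.

## 2 Prior Work

**One Support.** A single sparse component is computable in polynomial time at fixed rank [4], as are any number of components with a common support [13]. For general covariances, Chan et al. [8] give a $d^{-1/3}$-approximation for one component. Tian et al. [24] minorize the covariance by a low-rank proxy, for which the best support is found by sorting the diagonal. We use the rank-one case of their proxy to price variables.

**Disjoint Supports.** The usual heuristic is deflation [20]. Asteris et al. [5] enumerate $m$ directions and assign the variables by bipartite matching, obtaining a $(1-\varepsilon)$-approximation in time $(4/\varepsilon)^{rm}\mathrm{poly}(d)$. Del Pia [13] solves the problem exactly in time $(md)^{m^2(r^2+r)/2}\mathrm{poly}(d)$. Han et al. [18] revisit the fixed-rank problem within a framework for convex maximization. Del Pia and Zhou [14] study a variant with overlapping supports.

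**Allocation and Clustering.** The analysis of Algorithm 1 combines the greedy argument for facility location [12] with item prices from combinatorial auctions [16]. Algorithm 2 uses a randomly shifted quadtree [3] and gives special treatment to badly cut points, as in [9, 10]. Our fixed-rank lower bound uses grid wiring [7, 22] and alternating chains of the kind used for planar $k$-means [21]. Nearly tight bounds for approximating the $k$-means cost in low dimension appear in [11]. Our objective differs from these clustering costs: it is maximized, and it combines capacities with arbitrary weights and unused points.

## 3 Problem Setup

Given a nonzero $A\succeq0$ of rank at most $r$ and integers $1\le m,s\le d$, we study
$$\mathrm{OPT}=\max\ \mathrm{Tr}(W^\top AW)\quad\text{subject to}\quad W\in\mathbb R^{d\times m}\text{ is $s$-disjoint}.\tag{3.1}$$
Write $A_{ij}=\langle a_i,a_j\rangle$ with $a_i\in\mathbb R^r$, and $a_i=\sqrt{\omega_i}\,x_i$ with $\|x_i\|=1$. We call $\omega_i$ the *weight* and $x_i$ the *direction* of variable $i$.

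**Lemma 3.1 (cf. [4, 24]).** For every $S\subseteq[d]$,
$$\lambda(S)=\max_{\|u\|=1}\sum_{i\in S}\langle a_i,u\rangle^2 .$$
Moreover, let $w$ be a unit vector supported on $S$ with $w^\top Aw>0$, and let $u$ be the unit vector along $\sum_iw_ia_i$. Then the numbers $\langle a_i,u\rangle^2$ form the diagonal of the proxy $Aw(w^\top Aw)^{-1}w^\top A$, and their sum over $S$ is at least $w^\top Aw$.

**Definition 3.2 (Plan).** A *plan* consists of at most $m$ disjoint sets $S_j\subseteq[d]$ of size at most $s$, each with a unit vector $u_j$ called its *center*. Its value is
$$\sum_j\sum_{i\in S_j}\langle a_i,u_j\rangle^2=\sum_j\sum_{i\in S_j}\omega_i\bigl(1-\delta(x_i,u_j)^2\bigr).$$

A plan can be brought to exactly $m$ nonempty sets without loss, by splitting sets or adding unused variables as singletons. The leading eigenvectors of the blocks $A_{S_jS_j}$ then form a feasible $W$ of at least the same value. By Lemma 3.1, $\mathrm{OPT}$ is therefore the largest value of a plan. For given centers, the best plan is a maximum-weight matching between the variables and $s$ slots per center [5].

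**Remark 3.3.** We describe the algorithms in exact real arithmetic. Since $\mathrm{OPT}\ge\max_iA_{ii}$, polynomial precision suffices up to an arbitrarily small loss in the ratio. The lower bounds use rational inputs.

## 4 Optimization Strategies

Both strategies use the following facts. Let $\Omega$ be the sum of the $\min\{d,ms\}$ largest weights.

**Lemma 4.1 (Nets).** For $0<\rho\le1$, one can list a set $\mathcal N_\rho$ of at most $(C_0/\rho)^r$ unit vectors such that every unit vector is within $\delta$-distance $\rho$ of it. Here $C_0$ is an absolute constant. For every $S$, some $u\in\mathcal N_\rho$ satisfies $\sum_{i\in S}\langle a_i,u\rangle^2\ge(1-\rho^2)\lambda(S)$.

**Lemma 4.2 (Packing).** We have $\Omega/r\le\mathrm{OPT}\le\Omega$. Suppose the variables are split into $K$ groups, and the directions in each group are within $\delta$-distance $\rho$ of a given unit vector. Then a plan of value at least $(1-\rho^2)\frac{m}{m+K}\Omega$ can be found in polynomial time.

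### 4.1 PD: Priced Deflation

We keep a used variable available, at a price equal to its current contribution. A later component may take the variable if it explains more of it. For prices $p\in\mathbb R^d_{\ge0}$, define the *gain* $g(u)$ as the sum of the $s$ largest numbers $(\langle a_i,u\rangle^2-p_i)_+$.

**Algorithm 1 (PD).** Start with $p=0$. For $t=1,\dots,m$:

1. Build a list of candidate centers, and choose $u_t$ from it with the largest gain.
2. Let $S_t$ be the variables that give the positive terms of $g(u_t)$. Remove them from $S_1,\dots,S_{t-1}$.
3. Set $p_i\leftarrow\langle a_i,u_t\rangle^2$ for all $i\in S_t$.

We consider three lists.

- The *exact list* contains a maximizer from Lemma 3.1 for every $S$ with $|S|\le s$.
- The *net list* is $\mathcal N_{\sqrt\varepsilon}$.
- The *oracle list* uses a solver for one sparse component. Let $P=p([d])$, and let $B$ run through the values $1.01^jP/(100m)$, $j=0,1,\dots$, up to the first that is at least $P$. For each $B$, replace $a_i$ by $c_i=1+\lfloor sp_i/B\rfloor$ copies of $a_i/\sqrt{c_i}$. Run the solver on the resulting Gram matrix with sparsity $2s$, and convert its output to a center by Lemma 3.1. If $P=0$, use only $B=0$ and $c_i=1$.

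### 4.2 HM: Hierarchical Matching

Here $r$ is fixed and hidden constants may depend on it. Assume $\varepsilon=\theta^3$, where $\theta=2^{-b}$ for a positive integer $b$.

Identify a unit vector $x$ with the point $xx^\top/\sqrt2\in\mathbb R^{r^2}$, so that $\delta$ becomes Euclidean distance. For a shift $\sigma\in[0,2)^{r^2}$, the cube $\sigma+[-3,1)^{r^2}$ contains all these points. Subdivide it dyadically. A cube of level $l$ has side $h_l=4\cdot2^{-l}$ and diameter $rh_l$. Put $L=2b$.

**Definition 4.3 (Rounded distance).** If $x$ and $u$ share a cube of level $l\le L$, let $D_l(x,u)$ be the supremum of the distances between points of their respective cubes of level $l+b$. Let $l(x,u)$ be the deepest such level $l$, and put $D(x,u)=D_{l(x,u)}(x,u)$. The *rounded value* of a plan is its value with $D$ in place of $\delta$.

The quantity $D_l$ does not increase with $l$, and
$$\delta\le D_l\le\min\{\delta+2r\theta h_l,\ rh_l\}.\tag{4.1}$$
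In particular, the rounded value never exceeds the value.

**Algorithm 2 (HM).** Let $N=|\mathcal N_{\sqrt\varepsilon}|$.

1. If $m\ge N/\varepsilon$, group the variables by their nearest net point and return the plan of Lemma 4.2.
2. If $m\le\theta^{-(r+2)}$, try all multisets of $m$ centers from $\mathcal N_{\sqrt\varepsilon}$ and return the best matching.
3. Otherwise, compress the instance to $\varepsilon^{-O(1)}$ variables (Lemma C.1).
4. For each combinatorially distinct shift, maximize the rounded value by dynamic programming (Lemma C.3). Decompress and return the best plan.

## 5 Theoretical Justification

We state the guarantees first and the lower bounds second. All proofs are in the appendix, and $C$ denotes an absolute constant.

### 5.1 Approximation Guarantee

**Theorem 5.1.** For all $m$ and $s$, Algorithm 1 has the following guarantees.

(a) With the exact list, it attains the ratio $1-1/e$ in time $d^{s+O(1)}$.

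(b) With the net list, it attains the ratio $(1-1/e)(1-\varepsilon)$ in time $(C/\varepsilon)^{r/2}\mathrm{poly}(d)$.

(c) With the oracle list and an $\alpha$-approximate solver, it attains the ratio $0.3\alpha$. It makes $O(m\log 2m)$ calls, on matrices of rank at most $r$ and order at most $d+100ms$.

When $ms\le d$, part (c) with the solver of [8] gives the ratio $\Omega(d^{-1/3})$ for every covariance.

**Theorem 5.2.** For all $m$, $s$ and $0<\varepsilon\le1/2$, a $(1-\varepsilon)$-approximate solution of Problem (3.1) can be computed deterministically

(a) in time $\exp\bigl((C/\varepsilon)^{r/2}\log(2/\varepsilon)\bigr)\mathrm{poly}(d)$, uniformly in $r$;

(b) in time $\exp\bigl(\widetilde O(\varepsilon^{-(r+2)/3})\bigr)\mathrm{poly}(d)$, for every fixed $r$.

### 5.2 Computational Complexity

**Theorem 5.3.** For every $0<\varepsilon<1/e$, approximating Problem (3.1) within $1-1/e+\varepsilon$ is NP-hard on instances with $s=O_\varepsilon(1)$ and $r=O_\varepsilon(\log d)$. Under ETH, there is a $c=c(\varepsilon)>0$ such that no algorithm attains this ratio in time $2^{2^{cr}}\mathrm{poly}(d)$.

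**Theorem 5.4.** Fix $r\ge5$ and $s\ge4$. Unless P = NP, Problem (3.1) has no $(1-\varepsilon)$-approximation in time $\mathrm{poly}(d,1/\varepsilon)$. Under ETH, it has none in time $d^{O(\varepsilon^{-\kappa})}$ for any $0<\kappa<(r-3)/3$.

**Remark 5.5.** Theorems 5.1(b), 5.2(a) and 5.3 locate a jump at $1-1/e$. One exponential in the rank suffices below it, while two are sufficient and, under ETH, necessary above it. Theorem 5.4 also shows that the restriction to fixed $m$ in the exact algorithm of [13] cannot be removed unless P = NP.

## 6 Discussion

### 6.1 Deleting versus Pricing

Let $t=\min\{m,s\}$, and let $A$ be the $t\times t$ block $(1-\eta)I+\eta\mathbf 1\mathbf 1^\top$ padded with zeros, for a small $\eta>0$. The best single component uses all $t$ variables and explains $1+(t-1)\eta$. After they are deleted, nothing remains, although $\mathrm{OPT}=t$. An example with two components appears in [5]. In Algorithm 1, each of these variables receives a price near $1/t$, so later components take them back.

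### 6.2 On the Exponent r/3

Enumeration over a net gives the exponent $r/2$. To see why this is wasteful, take $m\approx\ell^{-r}$. Packing at angular scale $\ell$ already explains all but an $\ell^2$ fraction of the variance. The remaining loss therefore needs only relative accuracy $\varepsilon/\ell^2$, for which the quadtree uses about $(\ell^2/\varepsilon)^r$ counters. Direct enumeration uses about $\ell^{-r}$ centers. The smaller of these two numbers is largest at $\ell=\varepsilon^{1/3}$. The hard instances of Theorem 5.4 have this same scale.

## 7 Conclusion

With many disjoint components, $1-1/e$ is the approximation threshold for sparse PCA at constant sparsity and at logarithmic rank. At fixed rank $r\ge5$, the optimal exponent of an approximation scheme lies between $(r-3)/3$ and $(r+2)/3$ under ETH. We have not determined its additive constant, nor the best constant in the reduction to one component. Our guarantees concern explained variance and do not imply relative error for the residual.

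# Appendix

## A Proofs of the Basic Lemmas

**Proof of Lemma 3.1.** The matrices $A_{SS}$ and $\sum_{i\in S}a_ia_i^\top$ have the same nonzero eigenvalues, which gives the first claim. For the second, $\langle a_i,u\rangle^2=(Aw)_i^2/(w^\top Aw)$. By Cauchy–Schwarz, $(w^\top Aw)^2\le\sum_{i\in S}(Aw)_i^2$. ∎

**Proof of Lemma 4.1.** Normalize the nonzero points of $(\rho/\sqrt r)\mathbb Z^r$ in the ball of radius 2. A volume comparison bounds their number. Every unit vector is within Euclidean distance $\rho/2$ of such a lattice point, and hence of the line through it. If $u^*$ is a leading eigenvector of $M=\sum_{i\in S}a_ia_i^\top$, then $u^\top Mu\ge\lambda(S)\langle u,u^*\rangle^2$. Take $u$ to be the net point nearest to $u^*$. ∎

**Proof of Lemma 4.2.** A plan uses at most $ms$ variables, so $\mathrm{OPT}\le\Omega$. Splitting the heaviest $\min\{d,ms\}$ variables into $m$ sets of size at most $s$ and using $\lambda(S)\ge\omega(S)/r$ gives $\mathrm{OPT}\ge\Omega/r$.

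For the last claim, split these same variables into sets of size at most $s$ within each group, and use the group's vector as the center. At most $m+K$ sets are needed, and their total value is at least $(1-\rho^2)\Omega$. Keep the best $m$. ∎

## B Proof of Theorem 5.1

At all times $P=p([d])$ is the value of the current plan, and round $t$ increases it by $g(u_t)\ge0$. Suppose every round satisfies
$$g(u_t)\ge(\beta\,\mathrm{OPT}-P)/m.\tag{B.1}$$
Then after $m$ rounds $\beta\,\mathrm{OPT}-P\le(1-1/m)^m\beta\,\mathrm{OPT}$, so the ratio is at least $(1-1/e)\beta$. Let $O_1,\dots,O_m$ be optimal supports. They are disjoint, so $\sum_jp(O_j)\le P$.

**Parts (a) and (b).** For every $u$ and $j$,
$$g(u)\ge\sum_{i\in O_j}\langle a_i,u\rangle^2-p(O_j).$$
Thus $g(u_t)\ge\beta\lambda(O_j)-p(O_j)$, with $\beta=1$ for the exact list and $\beta=1-\varepsilon$ for the net list. Averaging over $j$ gives (B.1).

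**Part (c).** Each matrix passed to the solver has order $\sum_ic_i\le d+100ms$. Fix $j$, and take the smallest listed $B\ge p(O_j)$. Then
$$B\le1.01\,p(O_j)+P/(100m).$$
The variables of $O_j$ have at most $2s$ copies in total. The outer products of these copies sum to $\sum_{i\in O_j}a_ia_i^\top$. Hence the solver attains at least $\alpha\lambda(O_j)$.

Let $u$ be the resulting center, and let $z_i\in[0,1]$ be the fraction of the copies of $i$ in the returned support. Lemma 3.1 gives $\sum_iz_i\langle a_i,u\rangle^2\ge\alpha\lambda(O_j)$. Since $\sum_ic_iz_i\le2s$, $c_i\ge1$ and $Bc_i\ge sp_i$, we have
$$\sum_iz_i\le2s,\qquad\sum_iz_ip_i\le2B.$$
The vector $z/2$ has entries in $[0,1]$ that sum to at most $s$. Therefore
$$g(u)\ge\sum_i\frac{z_i}{2}\bigl(\langle a_i,u\rangle^2-p_i\bigr)\ge\frac\alpha2\lambda(O_j)-B.$$
Summing over $j$ yields $m\,g(u_t)\ge\frac\alpha2\mathrm{OPT}-1.02P$. As $g(u_t)\ge0$, this implies (B.1) with $\beta=\alpha/2.04$. Finally, $(1-1/e)/2.04>0.3$. ∎

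## C Proof of Theorem 5.2

**Part (a).** Let $N=|\mathcal N_{\sqrt\varepsilon}|$. If $m\ge N/\varepsilon$, Lemma 4.2 gives the ratio $(1-\varepsilon)^2$. Otherwise there are at most $\binom{m+N}{N}\le(e+e/\varepsilon)^N$ multisets of $m$ net points. Solving the matching problem for each gives the ratio $1-\varepsilon$, by Lemma 4.1. Halving $\varepsilon$ proves (a).

**Part (b).** The same arguments cover Steps 1 and 2 of Algorithm 2. Step 2 tries at most $N^m=\exp(\widetilde O(\varepsilon^{-(r+2)/3}))$ multisets. It remains to treat the range
$$\theta^{-(r+2)}<m\le\varepsilon^{-O(1)}.$$
Put $\mathcal T=\mathcal N_\varepsilon$ and $T=|\mathcal T|$.

**Lemma C.1 (Compression).** At the cost of a factor $1-O(\varepsilon)$, we may assume that all directions lie in $\mathcal T$, that $d,s\le\varepsilon^{-O(1)}$, and that there are $O(b/\varepsilon)$ distinct weights.

*Proof.* Move each direction to its nearest point in $\mathcal T$. We have $|\langle x,u\rangle^2-\langle x',u\rangle^2|\le\sqrt2\,\delta(x,x')$, so the value of every plan changes by $O(\varepsilon\Omega)=O(\varepsilon\,\mathrm{OPT})$.

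Let $q=\lfloor\varepsilon s/T\rfloor$. If $q=0$, then $s<T/\varepsilon$ already. Otherwise, sort the variables of each direction by decreasing weight and cut the list into consecutive bundles of size $q$, the last possibly smaller. Treat each bundle as one variable carrying its total weight. Set the new sparsity to $s'=\lfloor s/q\rfloor+T=O(T/\varepsilon)$.

We claim that the optimum does not decrease. Fix an optimal plan and a direction $x$, and order the centers by decreasing $\langle x,u_j\rangle^2$. By the rearrangement inequality, we may assume that they receive consecutive intervals of the sorted list in this order, with unused variables last. Give each bundle to the owner of its first member, if there is one. No variable's contribution decreases. An interval of length $n$ contains at most $\lceil n/q\rceil$ first members, so each center receives at most $s'$ bundles in total.

Conversely, unbundling a plan gives sets of size at most $s+qT\le(1+\varepsilon)s$. Keeping the best $s$ variables in each loses at most a factor $1+\varepsilon$.

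Now write $s$ for the new sparsity. Keep only the $ms$ heaviest variables of each direction, which loses nothing. Delete all variables of weight below $\varepsilon\omega_{\max}/(ms)$, which loses at most $\varepsilon\omega_{\max}\le\varepsilon\,\mathrm{OPT}$. Round the other weights down to powers of $1+\varepsilon$. ∎

From now on, $\mathrm{OPT}$ and $\Omega$ refer to the compressed instance, and all centers are taken from $\mathcal T$. Call a cube *occupied* if it meets $\mathcal T$. We need the following count:
$$\text{a cube of level $l$ contains at most $K=O(\theta^{-(r-1)})$ occupied cubes of level $l+b$.}\tag{C.1}$$
To prove it, pick one unit vector in each occupied subcube. Restricting to one parity class of cube indices retains a $2^{-r^2}$ fraction of them, with pairwise $\delta$-distances at least $h_{l+b}$. Their Euclidean distances in $\mathbb R^r$ are at least as large. After suitable sign changes, they lie in a spherical cap of radius $O(h_l)$. Comparing areas on the sphere gives (C.1). Note that $K=O(\varepsilon m)$.

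**Lemma C.2 (Structure).** For a uniformly random shift, the expected maximum rounded value is at least $(1-O(b\varepsilon))\mathrm{OPT}$.

*Proof.* Fix a best plan $(S_j,u_j)$ with centers in $\mathcal T$. Its value $V$ is at least $(1-\varepsilon^2)\mathrm{OPT}$. For $i\in S_j$, write $\delta_i$, $D_i$ and $l_i$ for $\delta(x_i,u_j)$, $D(x_i,u_j)$ and $l(x_i,u_j)$.

Call the occupied cubes of level $b$ *cells*. There are at most $K$ cells, each of diameter $4r\theta$. Applying Lemma 4.2 to the cells gives $\mathrm{OPT}\ge(1-O(\theta^2))\Omega$. Hence the loss of the plan satisfies
$$\Lambda:=\sum_i\omega_i\delta_i^2\le\Omega-V=O(\theta^2\Omega).\tag{C.2}$$

Two points at distance $\delta$ are separated by the grid of level $l+1$ with probability at most $r\delta/h_{l+1}$. Thus
$$\Pr[l_i=l]\le2r\delta_i/h_l\qquad(l<L).$$
Call a used variable $i$ *bad* if $l_i<L$ and $\theta h_{l_i}>\delta_i$, and *good* otherwise. Summing a geometric series gives $\Pr[i\text{ is bad}]\le4r\theta$.

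*Step 1: good variables.* If $l_i=L$, then $D_i\le4r\theta^2$. For any other good variable, (4.1) gives $D_i=O(\delta_i)$ and $D_i^2-\delta_i^2=O(\delta_i\theta h_{l_i})$. Summing over the $L=2b$ levels,
$$\mathbb E\sum_{i\text{ good}}\omega_iD_i^2\le\Lambda+O(b\theta\Lambda+\theta^4\Omega)=\Lambda+O(b\varepsilon\Omega).$$

*Step 2: regrouping bad variables.* Remove the bad variables from their sets, and let $n$ be their number. Group them by the cell containing their direction. Split each group into sets of size at most $s$, using the direction of a member as the center. This opens at most $n/s+K$ centers. Every bad variable now has rounded distance at most $4r\theta$. Their expected total loss is $O(\theta\cdot\theta^2\Omega)=O(\varepsilon\Omega)$.

*Step 3: closing centers.* Let $\beta_j\in[0,1]$ be the number of bad variables of $S_j$ divided by $s$, so that $\mathbb E\beta_j\le4r\theta$. Define
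$$c_j=\sum_{i\in S_j}\omega_i(\delta_i^2+\theta^2),$$
where the sum is over the original set. Thus $c_j$ does not depend on the shift.

For a cell $R$ containing $m_R$ original centers, put $t_R=\lfloor\sum_{u_j\in R}\beta_j\rfloor$. Close the $t_R$ original centers in $R$ with the smallest $c_j$. The good variables assigned to original centers in $R$ number at most $s(m_R-t_R)$. We can therefore move those of the closed centers into free slots of the remaining ones. Since $0\le\beta_j\le1$, the choice of the smallest $c_j$ gives
$$\sum_{j\text{ closed}}c_j\le\sum_j\beta_jc_j.$$

If $u,u'$ lie in the same cell $R$, then $D(x,u')\le D(x,u)+4r\theta$ for every $x$. Indeed, if $x\in R$, then $D(x,u')\le4r\theta$. Otherwise $l(x,u)=l(x,u')=:l$, and the cubes of level $l+b$ around $u$ and $u'$ both lie in $R$, so the triangle inequality applies.

A moved variable therefore has rounded loss $O(\omega_i(\delta_i^2+\theta^2))$. By (C.2), the expected loss of all moved variables is
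$$O\Bigl(\sum_jc_j\,\mathbb E\beta_j\Bigr)=O\bigl(\theta(\Lambda+\theta^2\Omega)\bigr)=O(\varepsilon\Omega).$$

*Step 4: counting.* We opened at most $n/s+K$ centers and closed at least $n/s-K$. So at most $m+2K$ sets remain. They use the original variables, and their expected rounded value is at least $V-O(b\varepsilon\Omega)$. Pad with empty sets to exactly $m+2K$ and keep the best $m$. This retains at least a fraction $m/(m+2K)=1-O(\varepsilon)$. Since $\Omega\le r\,\mathrm{OPT}$, the lemma follows. ∎

**Lemma C.3 (Dynamic program).** For a given shift, a plan of maximum rounded value can be found in time $\exp(O(b^2\varepsilon^{-(r+2)/3}))$.

*Proof.* Let $Q$ be an occupied cube of level $l\le L$. A *partial plan* in $Q$ opens at most $m$ centers in $Q$ and assigns to them some variables whose directions lie in $Q$. Each assigned pair is *charged* to a cube inside $Q$, of some level $l'\le L$, that contains both points. The pair earns $\omega_i(1-D_{l'}^2)$. Since $D_{l'}$ does not increase with $l'$, the best earnings at the root equal the maximum rounded value.

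The *signature* of a partial plan records its number of centers. For each occupied cube $R\subseteq Q$ of level $l+b$, it also records the number of free slots in $R$ and the number of unassigned variables of each weight in $R$. By (C.1) and Lemma C.1, this makes $O(Kb/\varepsilon)$ counters, each at most $\varepsilon^{-O(1)}$. The number of signatures is therefore $\exp(O(b^2\varepsilon^{-(r+2)/3}))$.

A pair charged to $Q$ or to an ancestor earns an amount determined by the variable's weight and the two cubes of level $l+b$. So it suffices to store the best partial plan for each signature.

To fill the table of $Q$, enumerate a signature for each of its at most $2^{r^2}$ occupied children. At level $L$, enumerate instead the number of centers in each occupied cube of level $L+b$. Also enumerate the target signature. The differences between the counts specify how many variables and slots of each type are paired at $Q$. Discard inconsistent choices, and solve the others as transportation problems. The total time is polynomial in the number of signatures and cubes. ∎

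The rounded value depends on the shift only through the cube indices of the points of $\mathcal T$, down to level $L+b$. Each coordinate of the shift has $\varepsilon^{-O(1)}$ breakpoints for these indices, so Step 4 of Algorithm 2 tries $\varepsilon^{-O(1)}$ shifts. By Lemma C.2, the best of them gives the ratio $1-O(\varepsilon\log(1/\varepsilon))$. Decreasing $\varepsilon$ by a logarithmic factor proves (b). ∎

## D Proof of Theorem 5.3

**Fact D.1 (Feige [17], proof of Theorem 5.3).** For every $\eta>0$ there is an integer $f\ge2$ with the following property. Consider set systems on $n$ elements in which every set has size at most $f$ and every element lies in at most $f$ sets. Given $k\le n$, it is NP-hard to distinguish these cases:

- Yes: some $k$ sets cover all elements.
- No: any $k$ sets cover at most $(1-1/e+\eta)n$ elements.

The bound $f$ holds because Feige's construction starts from 3SAT-5 and uses constantly many provers and repetitions.

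**Making intersections small.** Let $T$ be a large constant. For each element $x$, give the sets $E\ni x$ distinct labels $\iota_x(E)\in[f]$. Our variables are the pairs $(x,\tau)$ with $\tau\in[T]^f$, so $d=nT^f$. For each set $E$ and each $t\in[T]$, define the *block*
$$F_{E,t}=\{(x,\tau):x\in E,\ \tau_{\iota_x(E)}=t\}.$$
Put $s=fT^{f-1}$ and $m=kT$, so that $ms\le fd$. Blocks have size at most $s$, two different blocks share at most $s/T$ variables, and each variable lies in at most $f$ blocks.

In the Yes case, $m$ blocks cover all variables. In general, choosing a fraction $y_E$ of the blocks of each set $E$ covers exactly
$$T^f\sum_x\Bigl(1-\prod_{E\ni x}(1-y_E)\Bigr)$$
variables. This function is monotone in $y$ and convex along each direction that raises one coordinate and lowers another equally. So its maximum subject to $\sum_Ey_E\le k$ is attained at a 0/1 vector, as in pipage rounding [1]. In the No case, any $m$ blocks therefore cover at most $(1-1/e+\eta)d$ variables.

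**The covariance.** Let $a_i=\sum_{F\ni i}e_F$, where the vectors $e_F$ are orthonormal. For $|S|\le s$, the matrix $\sum_{i\in S}a_ia_i^\top$ has entries $|S\cap F\cap F'|$. Its off-diagonal entries are at most $s/T$ and sum to at most $f^2s$. Its off-diagonal part thus has Frobenius norm at most $fs/\sqrt T$, and
$$\max_F|S\cap F|\le\lambda(S)\le\max_F|S\cap F|+fs/\sqrt T.$$
In the Yes case, assigning each variable to one covering block gives $\mathrm{OPT}\ge d$. In the No case, disjointness of the supports gives
$$\mathrm{OPT}\le\bigl(1-1/e+\eta+f^2/\sqrt T\bigr)d.$$

**Reducing the rank.** Replace the vectors $e_F$ by vectors in $\{\pm r^{-1/2}\}^r$ whose pairwise inner products are at most $\gamma$ in absolute value. By Hoeffding's inequality, each chosen vector excludes at most a fraction $2e^{-\gamma^2r/2}$ of the candidates. Greedy search thus succeeds with $r=O(\gamma^{-2}\log d)$, in polynomial time for constant $\gamma$. Each entry of $A$ changes by at most $f^2\gamma$, so $\mathrm{OPT}$ changes by at most $msf^2\gamma\le f^3\gamma d$.

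Choosing $\eta$ small, and then $1/T$ and $\gamma$ small, proves NP-hardness. The full reduction maps a formula on $n'$ variables to an instance with $d=\mathrm{poly}(n')$ and $r\le C_\varepsilon\log_2n'$. Running time $2^{2^{cr}}\mathrm{poly}(d)$ with $c<1/C_\varepsilon$ would contradict ETH. ∎

## E Proof of Theorem 5.4

Let $\mathrm{uncut}(G)$ be the least number of monochromatic edges in a 2-coloring of the vertices of $G$.

**Fact E.1 ([2, 15, 19, 23]).** There is a $c_0>0$ such that estimating $\mathrm{uncut}(G)$ within $\pm c_0N$, on $N$-vertex graphs with degrees between 1 and 3, is NP-hard. Under ETH it cannot be done in time $2^{N^{1-\gamma}}$ for any $\gamma>0$.

This combines the sparsification lemma, Dinur's PCP of quasilinear size, and the L-reductions from MAX 3SAT to MAX CUT in degree three. These L-reductions have linear size, since both optima are proportional to the instance size.

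Put $q=r-2\ge3$ and $M=\lceil N^{1/(q-1)}\rceil$.

### E.1 Drawing the Graph in a Grid

The next lemma is a form of the wiring theorem of [7]. We include a proof by permutation routing [6].

**Lemma E.2.** In polynomial time, one can find a subdivision of $G$ that is a subgraph of a $q$-dimensional grid of side $O(M)$, with every edge of $G$ subdivided at least once.

*Proof.* Split the lines of $[6M]^{q-1}$ along the first axis into consecutive triples, and separately into consecutive pairs. Give every vertex of $G$ its own triple and every edge its own pair. For each incidence $(v,e)$, place a token in the triple of $v$, with a destination in the pair of $e$. Extend this to a permutation using dummy tokens.

This permutation is a product of $2q-3$ stages, each moving all tokens along one axis. To see this, form the regular bipartite multigraph that joins each token's starting line to its destination line. By König's theorem it has a proper edge coloring with $6M$ colors. Move each token along its line to the position given by its color. Then route within the slices by induction, and finish along the lines. Odd–even transposition sort performs each stage in $6M$ rounds of disjoint adjacent swaps.

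Double all coordinates and use the last axis as time. Consider a swap of $y$ and $y+2e_i$, and fix an axis $j\ne i$ for the round. The swap takes three time layers:

1. The first token goes from $y$ to $y+e_j$, and on to $y+e_j+2e_i$.
2. The second token goes from $y+2e_i$ to $y$.
3. The first token steps to $y+2e_i$.

The resulting paths are vertex-disjoint. Delete the dummy paths. In an extra first layer, join the tokens of each triple to its middle position. In an extra last layer, join the two tokens of each pair. ∎

Multiply all coordinates by 4. If an edge of $G$ has become a path of even length, add a vertex at the midpoint of one of its segments. Call the resulting graph $H$. It has $O(NM)$ vertices and edges, and each edge of $G$ is now a path of odd length at least 3.

The midpoints of the edges of $H$ are distinct integer points. Each is at distance 1 or 2 from its two endpoints. Its squared distance to any other vertex of $H$ is larger by at least 1.

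**Lemma E.3.** The minimum of $\sum_v\mathrm{in}(v)\,\mathrm{out}(v)$ over all orientations of $H$ equals $\mathrm{uncut}(G)$.

*Proof.* At a vertex $v$ of $G$, reverse the edges in the minority direction. This saves at least $\min\{\mathrm{in}(v),\mathrm{out}(v)\}$ at $v$. Each reversal costs at most 1 at a neighbor of degree two. So we may assume that every vertex of $G$ is a source or a sink. An odd path between a source and a sink can alternate at cost 0. Between two sources or two sinks, its minimum cost is 1. ∎

### E.2 The Instance

Choose constants in this order: a small $\xi$, a large integer $Z$, a large $J$, and a small $\eta$. Put $\mu=\eta/M$. For a vertex $v$ of $H$ with degree $\Delta_v$, let $\bar v=(v,0)\in\mathbb R^{q+1}$. We create two kinds of weighted points.

- For each edge $e$, an *edge point* $y_e=(\text{midpoint of }e,\ Z)$ of weight 1. For an endpoint $v$, put $f_{v,e}=y_e-\bar v$.
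- For each vertex $v$, an *anchor* $y_v=\bar v+o_v/J$ of weight $J$, where
$$o_v=-\tau_v\sum_{e\ni v}f_{v,e},\qquad\tau_v=\frac{\sqrt J}{\sqrt J+\sqrt{J+\Delta_v}}.$$

Each point $y$ gives a variable with that weight and with direction along $(1,\mu y)\in\mathbb R^r$. Let $m$ be the number of anchors. Both $d$ and $\mathrm{Tr}A$ are $O(NM)$.

For two points $y$ and $y'=y+z$, direct computation gives
$$\delta^2=\mu^2\,\frac{(1+\|\mu y\|^2)\|z\|^2-\langle\mu y,z\rangle^2}{(1+\|\mu y\|^2)(1+\|\mu y'\|^2)}.\tag{E.1}$$
All our points satisfy $\|\mu y\|=O(\eta)$. So $\delta/\mu$ agrees with their Euclidean distance up to a factor $1\pm O(\eta^2)$.

An orientation of $H$ defines a partition: the set $S_v$ contains the anchor of $v$ and the points of the edges directed into $v$. Each such set has at most four variables.

**Lemma E.4.** Some optimal solution is the partition defined by an orientation.

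*Proof.* Drop the sparsity constraint. The problem becomes minimizing $\sum_i\omega_i\min_j\delta(x_i,u_j)^2$ over $m$ centers. It suffices to show that an optimum of this relaxation is defined by an orientation. Measure distances by $\delta/\mu$, and put $\rho=1/(100Z)$.

Call an anchor *served* if a center is within distance $\rho$ of it. Anchors are at distance at least 1 from each other, so served anchors have distinct nearest centers. Suppose $t\ge1$ anchors are unserved. Keep the nearest center of each served anchor, and move the other $t$ centers onto the unserved anchors. This saves at least $tJ\rho^2$ on the anchors.

Afterwards, every edge point is within distance $Z+4$ of a center. Its cost can rise only if it was within $Z+4$ of the old position of a moved center. Edge points are distinct integer points, so each moved center affects at most $C(r,Z)$ of them. The total increase is at most $t\,C(r,Z)(Z+4)^2$. For large $J$, this contradicts optimality.

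Hence the centers correspond bijectively to the anchors, each within distance $\rho$. An edge point is closer to $\bar v$ for its endpoints than for any other vertex, by at least $1/(3Z)$. The displacements of centers and anchors and the distortion of the metric reduce this margin by at most $2\rho+O(Z/J)+O_Z(\eta^2)$. So each edge point goes to the center of one of its endpoints, and each anchor goes to its own center. ∎

### E.3 The Value of an Orientation

Unless stated otherwise, hidden constants below may depend on $r$, $Z$ and $J$, but not on $\eta$ or $N$. Fix an orientation and a vertex $v$. Let $I$ be the set of edges directed into $v$, and put $\Lambda_v=\omega(S_v)-\lambda(S_v)$. Using the anchor as the center shows that $\Lambda_v=O(\mu^2)$.

The sum of the principal $2\times2$ minors of $A_{S_vS_v}$ is $\sum_{i<j}\omega_i\omega_j\delta(x_i,x_j)^2$. It is also the second elementary symmetric function of the eigenvalues, which differs from $\omega(S_v)\Lambda_v$ by at most $\Lambda_v^2$.

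Define the quadratic form
$$Q_v(z)=\frac{(1+\|\mu\bar v\|^2)\|z\|^2-\langle\mu\bar v,z\rangle^2}{(1+\|\mu\bar v\|^2)^2}.$$
By (E.1), $\delta(x_i,x_j)^2=\mu^2Q_v(y_i-y_j)+O(\mu^3)$ for $i,j\in S_v$. Expanding the resulting weighted variance around $\bar v$ gives
$$\frac{\Lambda_v}{\mu^2}=\sum_{e\in I}Q_v(f_{v,e})+\Phi_v(I)+O(\mu),\tag{E.2}$$
where
$$\Phi_v(I)=\frac{Q_v(o_v)}{J}-\frac{Q_v\bigl(o_v+\sum_{e\in I}f_{v,e}\bigr)}{J+|I|}.$$

**The first term.** For $e=vv'$, the vectors $f_{v,e}$ and $f_{v',e}$ differ by a sign change of their first $q$ coordinates. The form $Q_v$ is invariant under this change, because the last coordinate of $\bar v$ is zero. Also, the coefficients of $Q_v$ and $Q_{v'}$ differ by $O(\mu)$. Summed over $v$, the first term of (E.2) is therefore $B_0+O(\mu d)$, where $B_0$ is computable and does not depend on the orientation.

**The second term.** Clearly $\Phi_v(\emptyset)=0$. If $I$ contains all edges at $v$, then $\Phi_v(I)=0$ as well, because
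$$\tau_v^2/J=(1-\tau_v)^2/(J+\Delta_v).$$
These two equalities are exact, so no error from $\Phi_v$ accumulates along an alternating path.

For the other sets $I$, note that $f_{v,e}/Z$ is within $2/Z$ of the last coordinate vector. Moreover, $\tau_v=1/2+O(1/J)$, and $Q_v$ is within $O(\eta^2)$ of the Euclidean form. With constants depending only on $r$,
$$\frac{J}{Z^2}\Phi_v(I)=\frac{\Delta_v^2}{4}-\Bigl(|I|-\frac{\Delta_v}{2}\Bigr)^2+O\Bigl(\frac1Z+\frac1J+\eta^2\Bigr).$$
The main term is $\mathrm{in}(v)\,\mathrm{out}(v)\ge1$. In all cases, then,
$$\Phi_v(I)=(1\pm\xi)\frac{Z^2}{J}\,\mathrm{in}(v)\,\mathrm{out}(v).$$

### E.4 Completing the Reduction

Sum (E.2) over $v$ and minimize over orientations. Since $\mu d=O(\eta N)$, Lemmas E.3 and E.4 give
$$\frac{\mathrm{Tr}A-\mathrm{OPT}}{\mu^2}=B_0+(1\pm\xi)\frac{Z^2}{J}\,\mathrm{uncut}(G)+O(\eta N).$$
A $(1-\varepsilon)$-approximate solution determines the left side within $\varepsilon\,\mathrm{Tr}A/\mu^2=O(\varepsilon NM^3/\eta^2)$. Recall that $\mathrm{uncut}(G)\le3N/2$. Taking $\xi$ and $\eta$ small, and then $\varepsilon=c/M^3$ for a small constant $c$, yields an estimate of $\mathrm{uncut}(G)$ within $\pm c_0N/2$. Rounding the vectors $a_i$ to $O(\log N)$ bits makes the instance rational, keeps its rank at most $r$, and keeps the error below $c_0N$.

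Both $d$ and $1/\varepsilon$ are polynomial in $N$, so Fact E.1 gives the first claim. For the second, $N=\Theta(M^{r-3})=\Theta(\varepsilon^{-(r-3)/3})$. If $\kappa<(r-3)/3$, then $d^{O(\varepsilon^{-\kappa})}\le2^{N^{1-\gamma}}$ for some $\gamma>0$ and all large $N$. By Fact E.1, an algorithm with this running time would contradict ETH. ∎
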